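# Zero-error capacities of quantum channels assisted by $k$-extendible superchannels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Wilde bounded the exact distillable key, the exact distillable entanglement, and the zero-error private and quantum capacities of a channel, assisted by two-extendible superchannels, by its min-geometric unextendible entanglement. We replace this bound by an equality, for all finite-dimensional channels. The four capacities coincide, and they are the same under $k$-extendible superchannels for every $k\ge2$. Their value is zero if a linear obstruction is present at every block length. Otherwise it is the regularization of a new quantity, the linear unextendible entanglement. For bipartite states, and for channels covariant under a group acting irreducibly on the input, no regularization is needed: the rate is determined by one linear system and one semidefinite program. For arbitrary channels we give a single-letter upper bound, computable by bisection over semidefinite programs, that never exceeds the earlier bound. It can vanish while the earlier bound is arbitrarily close to the logarithm of the input dimension. We also exhibit a qutrit channel whose $k$-extendible capacities do not converge to its one-way LOCC capacity.

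## I. Introduction

With suitable coding, some noisy quantum channels carry qubits or secret bits with no error at all. The best rate at which they do so is hard to determine, even when local operations and forward classical communication (one-way LOCC) are free. One approach is to enlarge the free operations to a set described by semidefinite constraints. The $k$-extendible operations of Kaur, Das, Wilde, and Winter [3] form a decreasing sequence of such sets, and they are suited to private as well as quantum communication.

Wang, Wang, and Wilde [2] bounded the exact two-extendible distillable key of a state by its min-unextendible entanglement $E^u_{\min}$. Singh and Wilde [1] developed the theory for channels. Their main result is that the exact distillable key, the exact distillable entanglement, and the zero-error private and quantum capacities of a channel $\mathcal N$, under one-way LOCC or two-extendible superchannels, are at most its min-geometric unextendible entanglement $\widehat E^u_{\min}(\mathcal N)$. They noted that no semidefinite program (SDP) is known for this quantity, and they suggested that $k$-extendibility might give tighter bounds. Related works treat heralded distillation [4] and nonzero error [5, 6]. These results are converses, and to our knowledge the assisted rates themselves have not been determined.

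In this paper we determine them in terms of a quantity $E^u_{\rm lin}$, which we call the linear unextendible entanglement. All systems are finite dimensional.

First, we show that the exact $k$-extendible distillable entanglement and key of a state $\rho$ equal $E^u_{\rm lin}(\rho)$ for every $k\ge2$, unless a certain linear system has a solution. In that case we call $\rho$ *obstructed*, and both rates are zero.

Next, we show that the four capacities of a channel coincide and do not depend on $k$. They vanish if all output states of all tensor powers are obstructed, and otherwise they equal the regularization of $E^u_{\rm lin}$. Passing from two-extendible to $k$-extendible superchannels therefore never lowers the zero-error rate. We remove the regularization for irreducibly covariant channels, which include all Pauli channels. We do not remove it in general.

Finally, for every channel we give a computable single-letter upper bound $\overline E^u(\mathcal N)\le\widehat E^u_{\min}(\mathcal N)$. It also applies to one-way LOCC, and the gap between the two bounds is unbounded. Table I collects these results.

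| Resource | Exact entanglement and key rates, for every $k\ge 2$ | Reference |
|---|---|---|
| State $\rho$ | $E^u_{\rm lin}(\rho)$, or $0$ if obstructed | Theorem 2 |
| Channel $\mathcal N$ | $\lim_n\frac1nE^u_{\rm lin}(\mathcal N^{\otimes n})$, or $0$ if obstructed | Theorem 3 |
| Channel $\mathcal N$ | at most $\overline E^u(\mathcal N)\le\widehat E^u_{\min}(\mathcal N)$ | Theorems 1 and 3 |
| Irreducibly covariant channel | the rate of its Choi state | Corollary 2 |

*Table I. Summary of results. For channels, the rates are also the assisted zero-error quantum and private capacities.*

Several of our tools have precedents. The reduction of a distillation protocol to a single test by twirling is due to Rains [13]. Tests that are constant on an affine hull of free states appear in [14]. Our SDP is modelled on the Lovász number [7] and uses the noncommutative graph of Duan, Severini, and Winter [8]. The idea of spending a few copies of a resource to enforce an equality constraint comes from work on no-signalling assisted classical communication [9, 10]. See [11] for recent bounds in that setting and [12] for PPT-assisted zero-error quantum communication. The main new steps are the construction of $k$-extensions in Proposition 3 and of bounded tests in Proposition 4.

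The sections are arranged as follows:

- Section II: Notation, extendibility, and the operational quantities.
- Section III: The linear unextendible entanglement and the single-letter bound.
- Section IV: Exact distillation from states and zero-error capacities of channels.
- Section V: Analytical calculations for special channels.

## II. Preliminaries

### A. Quantum states and channels

Logarithms are base two, $\|\cdot\|$ is the operator norm, and $\mathcal L(A)$ is the space of operators on $A$. We write $|\Gamma\rangle=\sum_i|i\rangle|i\rangle$. The maximally entangled state of Schmidt rank $d$ is $\Phi^d$, and the Choi state of $\mathcal N_{A\to B}$ is $\Phi^{\mathcal N}_{RB}$. The support projection of $\rho$ is $\Pi^\rho$, and $\Pi^\perp=I-\Pi$.

For $X\in\mathcal L(AB)$ we put $X_A=\operatorname{Tr}_BX$. On $AB_{[k]}=AB_1\cdots B_k$, the symbol $X_i$ denotes $X$ acting on $AB_i$.

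A private state with $\log d$ secret bits [15] has the form
$$
\gamma=Y\chi Y^\dagger,\qquad Y=\frac1{\sqrt d}\sum_{x=0}^{d-1}|x\rangle|x\rangle\otimes U_x ,
$$
where $\chi$ is a state of Alice's and Bob's shield systems and the $U_x$ are unitaries on those systems. Its privacy test is the projection $YY^\dagger$.

### B. $k$-extendible channels and superchannels

We use the definitions of [1, 3]. A channel $\Lambda_{AB\to A'B'}$ is $k$-extendible if there is a channel $\mathcal P_{AB_{[k]}\to A'B'_{[k]}}$, covariant under permutations of the $k$ receivers, with
$$
\operatorname{Tr}_{B'_{[k]\setminus1}}\circ\,\mathcal P=\Lambda\circ\operatorname{Tr}_{B_{[k]\setminus1}} .
$$
It suffices to find a channel all of whose $k$ marginals equal $\Lambda$, because averaging over permutations then gives covariance. The $k$-extendible channels contain one-way LOCC, are closed under composition, and are two-extendible.

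A superchannel acts as $\Theta(\mathcal N)=\mathcal D_{MB\to C'D}\circ\mathcal N_{A\to B}\circ\mathcal E_{C\to AM}$. It is determined by the bipartite channel $\mathcal Q^\Theta_{CB\to AC'D}=\mathcal D\circ\mathcal E$ [16]. Here $C,A,C'$ belong to Alice and $B,D$ to Bob. The superchannel is $k$-extendible if $\mathcal Q^\Theta$ has a $k$-extension of the form $\mathcal Q^\Upsilon$, where $\Upsilon$ is a superchannel acting on channels $A\to B_{[k]}$.

### C. Operational quantities and earlier bounds

For a state $\rho$, let $E^{(1)}_{D,k}(\rho)$ be the largest $\log d$ such that a $k$-extendible channel maps $\rho$ exactly to $\Phi^d$. Define $K^{(1)}_k(\rho)$ in the same way, with a private state as the target.

For a channel, $E^{(1)}_{D,k}(\mathcal N)$ and $K^{(1)}_k(\mathcal N)$ are defined by applying $\Theta(\mathcal N)$, with $\Theta$ $k$-extendible, to part of a state prepared by Alice. The quantity $Q^{(1)}_{0,k}(\mathcal N)$ is the largest $\log d$ with $\Theta(\mathcal N)=\operatorname{id}^d$. As in [1, Sec. V C], we identify the zero-error private capacity $P^{(1)}_{0,k}$ with $K^{(1)}_k$ through the one-time pad.

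Dropping the superscript denotes the asymptotic rate, for example $K_k(\mathcal N)=\liminf_n\frac1nK^{(1)}_k(\mathcal N^{\otimes n})$. The subscript 1WL denotes the one-way LOCC versions, which are no larger.

For a divergence $\mathbf D$, the unextendible entanglement of a channel is [1]
$$
\mathbf E^u(\mathcal N)=\frac12\inf_{\mathcal P}\sup_{\psi_{RA}}\mathbf D\big(\mathcal N(\psi)\,\big\|\operatorname{Tr}_{B_1}\mathcal P(\psi)\big),
$$
where $\mathcal P_{A\to B_1B_2}$ ranges over channels with $\operatorname{Tr}_{B_2}\circ\mathcal P=\mathcal N$. The geometric Rényi divergences $\widehat D_\alpha$ give $\widehat E^u_{\min}$ in the limit $\alpha\to0$. The divergence $D_{\min}(\rho\|\sigma)=-\log\operatorname{Tr}[\Pi^\rho\sigma]$ gives $E^u_{\min}$, the zero-error case of the one-shot quantity used in [5]. Data processing under the measurement $\{\Pi^\rho,I-\Pi^\rho\}$ gives $D_{\min}\le\widehat D_\alpha$ for $\alpha\in(0,1)$. Hence
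$$
E^u_{\min}(\mathcal N)\le\widehat E^u_{\min}(\mathcal N).\tag{1}
$$

## III. Linear unextendible entanglement

### A. Linear unextendible entanglement of states

For a state $\rho_{AB}$ with support projection $\Pi$, define
$$
\mathcal G_\rho=\operatorname{span}\{\operatorname{Tr}_B|u\rangle\langle v|:u,v\in\operatorname{ran}\Pi\},\qquad\mathcal V_\rho=\mathcal G_\rho\otimes\mathcal L(B).
$$
For a Choi state, $\mathcal G_\rho$ is the transposed noncommutative graph of the channel. The space $\mathcal V_\rho$ consists of the $AB_2$ marginals of all operators, positive or not, that are supported on $\operatorname{ran}\Pi_1$.

**Definition 1.** The linear unextendible entanglement of $\rho$ is $E^u_{\rm lin}(\rho)=-\frac12\log\theta(\rho)$, where
$$
\theta(\rho)=\max\{\operatorname{Tr}[\Pi\sigma]:\sigma\in\mathcal V_\rho,\ \sigma\ge0,\ \operatorname{Tr}\sigma=1\}.\tag{2}
$$
The state is *obstructed* if some $\sigma\in\mathcal V_\rho$, not necessarily Hermitian, satisfies $\Pi\sigma=\sigma$ and $\operatorname{Tr}\sigma=1$.

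Restricting (2) to marginals of extensions of $\rho$ gives the quantity $E^u_{\min}(\rho)$ of [2]. Thus $E^u_{\rm lin}(\rho)\le E^u_{\min}(\rho)$.

Write $X\sim X'$ if $\operatorname{Tr}[X\sigma]=\operatorname{Tr}[X'\sigma]$ for all $\sigma\in\mathcal V_\rho$. By the description of $\mathcal V_\rho$ above,
$$
X\sim X'\iff\Pi_1X_2\Pi_1=\Pi_1X'_2\Pi_1.\tag{3}
$$
This relation respects linear combinations and adjoints. It also respects tensor products, because $\mathcal V_{\rho\otimes\rho'}=\mathcal V_\rho\otimes\mathcal V_{\rho'}$.

**Proposition 1.** *The following hold for all states.*

1. *There is $W\ge0$ with $\Pi+W\sim\theta(\rho)I$.*
2. *$E^u_{\rm lin}(\rho\otimes\rho')=E^u_{\rm lin}(\rho)+E^u_{\rm lin}(\rho')$.*
3. *A state $\rho$ is unobstructed if and only if some $J\sim I$ satisfies $J\Pi=0$. In that case $E^u_{\rm lin}(\rho)>0$.*
4. *A tensor product of obstructed states is obstructed.*

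**Proof.** Both $\Pi$ and $\mathcal V_\rho$ are supported on $\operatorname{supp}\rho_A\otimes B$, and the projection onto this space is $\sim I$. On this space, $\rho_A\otimes I/|B|$ is a positive definite feasible point of (2). By Slater's theorem, the dual program $\min\{t:W\ge0,\ \Pi+W\sim tI\}$ attains the value $\theta(\rho)$. This is item 1.

Tensoring optimal states shows that $\theta(\rho\otimes\rho')\ge\theta(\rho)\theta(\rho')$. The reverse inequality follows from
$$
\Pi\otimes\Pi'\le(\Pi+W)\otimes(\Pi'+W')\sim\theta(\rho)\theta(\rho')I.
$$

Under the trace pairing, the annihilator of $\{J:J\Pi=0\}$ is $\{\sigma:\Pi\sigma=\sigma\}$. So $I$ belongs to $\{J:J\Pi=0\}+\{X:X\sim0\}$ exactly when the trace vanishes on $\{\sigma\in\mathcal V_\rho:\Pi\sigma=\sigma\}$. If $\theta(\rho)=1$, an optimizer of (2) is itself an obstruction. This proves item 3. Item 4 follows by tensoring obstructions. ∎

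### B. Linear unextendible entanglement of channels

For a channel, define
$$
E^u_{\rm lin}(\mathcal N)=\sup_{\psi_{RA}}E^u_{\rm lin}(\mathcal N(\psi)),\qquad E^{u,\infty}_{\rm lin}(\mathcal N)=\lim_{n\to\infty}\tfrac1nE^u_{\rm lin}(\mathcal N^{\otimes n}),
$$
with $\psi$ pure. By Proposition 1 the sequence $E^u_{\rm lin}(\mathcal N^{\otimes n})$ is superadditive, so the limit exists and is a supremum. We call $\mathcal N$ *obstructed* if $\mathcal N^{\otimes n}(\psi)$ is obstructed for every $n$ and every pure $\psi$.

**Definition 2.** Let $\Pi$ and $\mathcal V$ be those of the Choi state $\Phi^{\mathcal N}_{RB}$. Set $\overline E^u(\mathcal N)=-\frac12\log\tau(\mathcal N)$, where $\tau(\mathcal N)$ is the supremum of $t\ge0$ such that some $\omega,X,\sigma\in\mathcal L(RB)$ satisfy
$$
\begin{gathered}
\begin{pmatrix}\omega&X\\X^\dagger&\sigma\end{pmatrix}\ge0,\qquad\Pi\omega\Pi=\omega,\qquad\sigma\in\mathcal V,\\
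X_R=X_R^\dagger\ge I,\qquad X_R\ge\omega_R,\qquad X_R\ge t\sigma_R .
\end{gathered}\tag{4}
$$

For fixed $t$, this is a semidefinite feasibility problem of size polynomial in $|A||B|$. Feasibility is monotone in $t$, so $\tau(\mathcal N)$ can be found by bisection.

We call $\mathcal N$ *irreducibly covariant* if $\mathcal N(U_g\cdot U_g^\dagger)=V_g\mathcal N(\cdot)V_g^\dagger$ for projective unitary representations $U,V$ of a compact group, with $U$ irreducible.

**Theorem 1 (Single-letter bound).** *For every channel $\mathcal N$ and every $n\ge1$,*
$$
\tfrac1nE^u_{\rm lin}(\mathcal N^{\otimes n})\le\overline E^u(\mathcal N)\le E^u_{\min}(\mathcal N)\le\widehat E^u_{\min}(\mathcal N).
$$
*If $\mathcal N$ is irreducibly covariant, then $E^{u,\infty}_{\rm lin}(\mathcal N)=\overline E^u(\mathcal N)=E^u_{\rm lin}(\Phi^{\mathcal N})$.*

**Proof.** *First inequality.* Suppose $(\omega,X,\sigma,t)$ satisfies (4) with $t>0$. Then $(\omega^{\otimes n},X^{\otimes n},\sigma^{\otimes n},t^n)$ satisfies (4) for $\mathcal N^{\otimes n}$. Indeed, the new block matrix is a principal submatrix of the $n$th tensor power of the old one, and inequalities between positive operators can be tensored. So it suffices to treat $n=1$.

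Write $|\psi\rangle=(M\otimes I)|\Gamma\rangle$ and $\rho=\mathcal N(\psi)$. Then
$$
\operatorname{supp}\rho=M\operatorname{ran}\Pi,\qquad\mathcal V_\rho=M\mathcal VM^\dagger.\tag{5}
$$
Let $\omega',X',\sigma'$ be the conjugates of $\omega,X,\sigma$ by $M$, and put $x=\operatorname{Tr}X'>0$. By (4), $\operatorname{Tr}\omega'\le x$ and $\operatorname{Tr}\sigma'\le x/t$. Positivity of the block matrix gives $\operatorname{ran}X'\subseteq\operatorname{ran}\omega'\subseteq\operatorname{supp}\rho$, so $x=\operatorname{Tr}[X'\Pi^\rho]$. Conjugating the block matrix by $\operatorname{diag}(I,\Pi^\rho)$ and taking the trace of each block gives
$$
x^2\le\operatorname{Tr}[\omega']\operatorname{Tr}[\Pi^\rho\sigma']\le x\cdot\theta(\rho)\,x/t .
$$
Hence $\theta(\rho)\ge t$.

*Second inequality.* Let $\Pi^\psi$ be the support projection of $\mathcal N(\psi)$. For every extension $\mathcal P$ of $\mathcal N$, the state $\mathcal P(\psi)$ is supported on $\operatorname{ran}\Pi_1^\psi$, so $\operatorname{Tr}[\Pi^\psi_2\mathcal P(\psi)]\le\|\Pi_1^\psi\Pi_2^\psi\|^2$. Therefore
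$$
E^u_{\min}(\mathcal N)\ge-\log c_*,\qquad c_*=\inf_\psi\|\Pi_1^\psi\Pi_2^\psi\|.\tag{6}
$$
Fix $0<c<c_*$. We show that $t=c^2$ is feasible. For $u\in\operatorname{ran}\Pi_1$ and $v\in\operatorname{ran}\Pi_2$, put
$$
H_{u,v}=\operatorname{Tr}_{B_1B_2}\big[|u\rangle\langle v|+|v\rangle\langle u|-c|u\rangle\langle u|-c|v\rangle\langle v|\big].
$$
Given a state $\varrho_R$, take $M=\sqrt\varrho$ in (5). Since $c<c_*$, we can choose $u,v$ so that $Mu$ and $Mv$ are unit vectors with real inner product greater than $c$. Then $\operatorname{Tr}[\varrho H_{u,v}]>0$.

It follows that some finite sum $\sum_jH_{u_j,v_j}$ is positive definite. Otherwise, separating the cone of these sums from the open cone of positive definite operators would give a state $\varrho$ with $\operatorname{Tr}[\varrho H_{u,v}]\le0$ for all $u,v$.

Let $S$ swap $B_1$ and $B_2$. Summing over all the pairs $(u,v)=(u_j,v_j)$ and $(Sv_j,Su_j)$, define
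$$
\omega=c\sum\operatorname{Tr}_{B_2}|u\rangle\langle u|,\quad X=\sum\operatorname{Tr}_{B_2}|u\rangle\langle v|,\quad\sigma=\frac1c\sum\operatorname{Tr}_{B_2}|v\rangle\langle v|.
$$
The first line of (4) holds by construction. Because the swapped pairs are included, $X_R$ is Hermitian, $\omega_R=c^2\sigma_R$, and $X_R-\omega_R=\sum_jH_{u_j,v_j}>0$. A common rescaling gives $X_R\ge I$. Thus $\tau(\mathcal N)\ge c_*^2$, and (6) gives the second inequality. The third is (1).

*Covariant channels.* Conjugation by $\overline U_g\otimes V_g$ preserves $\Pi$ and $\mathcal V$, so (2) has an invariant optimizer $\sigma$ for the Choi state. Put $X=\Pi\sigma$ and $\omega=\Pi\sigma\Pi$. The first line of (4) holds. By Schur's lemma, $\sigma_R=I/|A|$ and $X_R=\omega_R=\theta(\Phi^{\mathcal N})I/|A|$. After rescaling, $t=\theta(\Phi^{\mathcal N})$ is feasible. Hence $\overline E^u(\mathcal N)\le E^u_{\rm lin}(\Phi^{\mathcal N})\le E^{u,\infty}_{\rm lin}(\mathcal N)$, and the first inequality closes the chain. ∎

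## IV. Applications

### A. Exact distillable entanglement and key of a state

We begin with the converse. It rests on an operator identity for privacy tests, which is standard for maximally entangled states. Related estimates for private states appear in [2, 6].

**Proposition 2.** *Every privacy test $P$ for $\log d$ secret bits satisfies $P_1P_2P_1=d^{-2}P_1$. Consequently $K_2^{(1)}(\rho)\le E^u_{\rm lin}(\rho)$ for every state, and $K^{(1)}_2(\rho)=0$ if $\rho$ is obstructed.*

**Proof.** We have $P=YY^\dagger=\frac1d\sum_{x,y}|xx\rangle\langle yy|\otimes U_xU_y^\dagger$. Let $|x\rangle\langle y|$ act on Alice's key system and $O$ on her shield. Then
$$
Y^\dagger(|x\rangle\langle y|\otimes O)Y=\delta_{xy}\,U_x^\dagger OU_x/d.
$$
So only the terms of $P_2$ with $x=y$ contribute to $Y_1^\dagger P_2Y_1$. These act trivially on the shields and give $d^{-2}\sum_x|x\rangle\langle x|=d^{-2}I$, the sum being over the second receiver's key. This proves the identity.

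Suppose that a two-extendible channel $\Lambda$ maps $\rho$ to a private state with test $P$ and $d\ge2$. Put $T=\Lambda^\dagger(P)$. Since $0\le T\le I$ and $\operatorname{Tr}[T\rho]=1$, we have $T\Pi=\Pi$ and $T\ge\Pi$. A Stinespring isometry $V$ of the extension satisfies $V^\dagger P_iV=T_i$, and hence $P_1V\Pi_1=V\Pi_1$. Therefore
$$
\Pi_1T_2\Pi_1=\Pi_1V^\dagger P_1P_2P_1V\Pi_1=d^{-2}\Pi_1 .
$$
By (3), $T\sim d^{-2}I$, and so $\theta(\rho)\le d^{-2}$. The operator $J=(I-T)/(1-d^{-2})$ shows that $\rho$ is unobstructed. ∎

The next statement turns a test $T$ of this kind back into a protocol.

**Proposition 3.** *Let $d\ge k\ge2$, let $\Pi$ be a projection on $AB$, and suppose that $T$ satisfies*

* *(a) $\Pi\le T\le\Pi+\delta\Pi^\perp$, where $0\le k\delta\le1-(k-1)/d$;*
* *(b) $\Pi_1T_2\Pi_1=d^{-2}\Pi_1$;*
* *(c) $d^2\|\Pi_1\Pi_2\|^2+(k-2)d^4\|\Pi_1T_3\Pi_2\|^2\le(k-1)^{-2}$, the second term being absent for $k=2$.*

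*Then the channel*
$$
\Lambda_T(X)=\operatorname{Tr}[TX]\,\Phi^d+\operatorname{Tr}[(I-T)X]\,\frac{I-\Phi^d}{d^2-1}
$$
*is $k$-extendible. It maps every state supported on $\Pi$ to $\Phi^d$.*

**Proof.** See Appendix A. ∎

**Corollary 1.** *Every private state with $\log d$ secret bits can be converted exactly into $\Phi^d$ by a two-extendible channel. Hence $K_2^{(1)}(\rho)=E^{(1)}_{D,2}(\rho)$ for every state.*

**Proof.** In Proposition 3, take $k=2$, $\delta=0$, and $T=\Pi$ equal to the privacy test. Conditions (b) and (c) follow from Proposition 2. ∎

The operator $(\Pi+W)^{\otimes n}$ from Proposition 1 satisfies an identity of the form (b) at the optimal rate. It need not be a test, since its norm can grow exponentially. The next statement repairs this at no cost in rate.

**Proposition 4.** *Let $\rho'$ be either $\Phi^2$ or two copies of an unobstructed state. For every state $\rho$ there is a constant $C$, depending only on $\rho$ and $\rho'$, such that for all $n\ge0$ and $k\ge2$,*
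$$
E^{(1)}_{D,k}(\rho'\otimes\rho^{\otimes n})\ge nE^u_{\rm lin}(\rho)-C\log k .
$$

**Proof.** See Appendix B. ∎

**Theorem 2 (Exact distillation from states).** *For every state $\rho$ and every $k\ge2$,*
$$
E_{D,k}(\rho)=K_k(\rho)=\begin{cases}0&\text{if $\rho$ is obstructed,}\\E^u_{\rm lin}(\rho)&\text{otherwise.}\end{cases}
$$
*In the second case there is a constant $C$, depending only on $\rho$, such that for all $n$ and $k$,*
$$
nE^u_{\rm lin}(\rho)-C\log k\le E^{(1)}_{D,k}(\rho^{\otimes n})\le K^{(1)}_k(\rho^{\otimes n})\le nE^u_{\rm lin}(\rho).
$$

**Proof.** We have $E^{(1)}_{D,k}\le K^{(1)}_k\le K^{(1)}_2$. Propositions 1 and 2 give the upper bound and settle the obstructed case. For the lower bound, apply Proposition 4 with $\rho'=\rho^{\otimes2}$ to the remaining $n-2$ copies, and increase $C$ by $2E^u_{\rm lin}(\rho)$. ∎

### B. Zero-error quantum and private capacities of a channel

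**Lemma 1.** *For every channel and every $k\ge2$, with suprema over pure states $\psi_{RA}$,*
$$
\sup_\psi E^{(1)}_{D,k}(\mathcal N(\psi))\le Q^{(1)}_{0,k}(\mathcal N)\le E^{(1)}_{D,k}(\mathcal N)\le K^{(1)}_k(\mathcal N)\le\sup_\psi K^{(1)}_k(\mathcal N(\psi)).
$$

**Proof.** Suppose $\Lambda(\mathcal N(\psi))=\Phi^d$ with $\Lambda$ $k$-extendible. Let the pre-processing prepare $\psi$ and store $R$ together with the message. Let the post-processing apply $\Lambda$ and then teleport the message. The post-processing is $k$-extendible with the memory on Alice's side, so the superchannel is $k$-extendible. This proves the first inequality. The next two follow from the definitions.

For the last, let $\Theta$ have the $k$-extension $\Upsilon$, with pre-processing $\mathcal E$ and post-processing $\mathcal D$. Let $\varphi$ be Alice's initial state. Choose a purification $\psi_{RA}$ of the $A$ marginal of $\mathcal E(\varphi)$ such that $\psi_R>0$. Then $\mathcal E(\varphi)=\mathcal F(\psi)$ for a channel $\mathcal F$ acting on $R$. The channel $\mathcal P=\mathcal D\circ\mathcal F$ on $RB_{[k]}$ satisfies
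$$
\mathcal P(\psi_{RA}\otimes X)=\mathcal Q^\Upsilon(\varphi\otimes X)\qquad\text{for all }X\in\mathcal L(B_{[k]}),
$$
where both sides retain the system $A$.

Since $\psi_R>0$, the operators $\operatorname{Tr}_A[O_A\psi]$ exhaust $\mathcal L(R)$. The covariance and marginal conditions therefore pass from $\mathcal Q^\Upsilon$ to $\mathcal P$. So $\mathcal P$ is a $k$-extension of a channel $\Lambda$ with $\Lambda(\psi\otimes\cdot)=\mathcal Q^\Theta(\varphi\otimes\cdot)$. As a superchannel is determined by its bipartite channel, $\Lambda(\mathcal N(\psi))=\Theta(\mathcal N)(\varphi)$. ∎

**Theorem 3 (Zero-error capacities).** *For every channel $\mathcal N$ and every $k\ge2$,*
$$
Q_{0,k}(\mathcal N)=E_{D,k}(\mathcal N)=K_k(\mathcal N)=P_{0,k}(\mathcal N)=\begin{cases}0&\text{if $\mathcal N$ is obstructed,}\\E^{u,\infty}_{\rm lin}(\mathcal N)&\text{otherwise.}\end{cases}
$$
*For $k=2$ the four one-shot quantities also coincide. Moreover, for every $n$,*
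$$
\tfrac1nP^{(1)}_{0,\rm1WL}(\mathcal N^{\otimes n})\le\tfrac1nP^{(1)}_{0,k}(\mathcal N^{\otimes n})\le\overline E^u(\mathcal N)\le\widehat E^u_{\min}(\mathcal N).\tag{7}
$$

**Proof.** By Lemma 1 and Proposition 2, all four one-shot quantities of $\mathcal N^{\otimes n}$ are at most $E^u_{\rm lin}(\mathcal N^{\otimes n})$, and they vanish if $\mathcal N$ is obstructed. Theorem 1 then gives (7). For $k=2$, Corollary 1 makes the two ends of Lemma 1 equal.

Suppose that some output state of $\mathcal N^{\otimes a}$ is unobstructed, and let $\rho'$ be two copies of it. Fix any output state $\rho=\mathcal N^{\otimes b}(\psi)$. With $n$ channel uses, Alice can distribute $\rho'$ and $\lfloor(n-2a)/b\rfloor$ copies of $\rho$. Proposition 4 and Lemma 1 give $Q_{0,k}(\mathcal N)\ge E^u_{\rm lin}(\rho)/b$. Take the supremum over $b$ and $\psi$. ∎

**Remark 1.** The loss in Proposition 4 is logarithmic in $k$. The rates in Theorems 2 and 3 are therefore unchanged if $k$ grows with the block length as $2^{o(n)}$.

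**Corollary 2.** *Let $\mathcal N$ be irreducibly covariant. For every $k\ge2$, the capacities in Theorem 3 are zero if $\Phi^{\mathcal N}$ is obstructed, and they equal $E^u_{\rm lin}(\Phi^{\mathcal N})$ otherwise.*

**Proof.** The unobstructed case follows from Theorems 1 and 3. If $\sigma$ is an obstruction for $\Phi^{\mathcal N}$, average it over the group, so that $\sigma_R=I/|A|$. By (5), a multiple of $M\sigma^{\otimes n}M^\dagger$ is an obstruction for the output of $\mathcal N^{\otimes n}$ on $(M\otimes I)|\Gamma\rangle$. So $\mathcal N$ is obstructed. ∎

## V. Analytical calculations

### A. Separation from the min-geometric unextendible entanglement

Let $A=\mathbb C^q$ and $B=(\mathbb C^q\otimes\mathbb C^q)\oplus\mathbb C|e\rangle$. For $\varepsilon>0$, let $\mathcal N^\varepsilon$ have the Kraus operators
$$
(q+\varepsilon)^{-1/2}\big(I\otimes|j\rangle+\sqrt\varepsilon\,|e\rangle\langle j|\big),\qquad j=0,\dots,q-1 .
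$$

**Proposition 5.** *We have $\overline E^u(\mathcal N^\varepsilon)=0$, whereas*
$$
\widehat E^u_{\min}(\mathcal N^\varepsilon)\ge E^u_{\min}(\mathcal N^\varepsilon)\ge-\log\big(1/q+2\sqrt{\varepsilon/q}\big).
$$
*The right side tends to $\log q$ as $\varepsilon\to0$.*

**Proof.** The Choi support is spanned by the vectors $v_j=|\Gamma\rangle|j\rangle+\sqrt\varepsilon|j\rangle|e\rangle$. The operators $\operatorname{Tr}_B|v_i\rangle\langle v_j|=\delta_{ij}I+\varepsilon|i\rangle\langle j|$ span $\mathcal L(R)$. Thus $\omega=X=\sigma=q\Phi^{\mathcal N^\varepsilon}$ satisfies (4) with $t=1$.

Let $\Pi'$ project onto the span of the vectors $|\Gamma\rangle|j\rangle$, so that $\|\Pi_1'\Pi_2'\|=1/q$. The planes spanned by $|\Gamma\rangle|j\rangle$ and $|j\rangle|e\rangle$ are mutually orthogonal, so $\|\Pi-\Pi'\|=\sqrt{\varepsilon/(q+\varepsilon)}$. Hence $\|\Pi_1\Pi_2\|\le1/q+2\sqrt{\varepsilon/q}$, and (6) applies. ∎

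### B. Dephasing channels

Let $q\ge3$ be odd, let $\zeta=e^{2\pi i/q}$, and let $Z|j\rangle=\zeta^j|j\rangle$ for $j\in\mathbb Z_q$. For $0<p<1$, put $\mathcal Z_q(\rho)=(1-p)\rho+pZ\rho Z^\dagger$.

**Proposition 6.** *For every $k\ge2$,*
$$
Q_{0,k}(\mathcal Z_q)=P_{0,k}(\mathcal Z_q)=\log\frac q2-\frac12\log\frac{1+\sec(\pi/q)}2,
$$
*whereas $\widehat E^u_{\min}(\mathcal Z_q)\ge\log(q/2)$. For $q=3$ the displayed value is $\frac12\log\frac32$, but $P_{0,\rm1WL}(\mathcal Z_3)=0$.*

**Proof.** The channel is covariant under the Heisenberg–Weyl group, so Corollary 2 applies. The Choi support is spanned by $\phi_b=q^{-1/2}\sum_j\zeta^{bj}|jj\rangle$ for $b=0,1$, and $\mathcal G=\operatorname{span}\{I,Z,Z^\dagger\}$. Let $U$ be the cyclic shift and put $J=\sum_{m\in\mathbb Z_q}\zeta^{2m}U^m\otimes U^m$. Then $J\phi_0=J\phi_1=0$, and $J\sim I$ because $\mathcal G$ is diagonal. So the Choi state is unobstructed.

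A feasible point of (2) has the form $\sigma=\sum_j|j\rangle\langle j|\otimes\sigma^j$. Put $r_l(j)=\langle l|\sigma^{l+j}|l\rangle\ge0$. Then $\operatorname{Tr}[\Pi\sigma]=\frac2q\sum_lr_l(0)$, and
$$
r_l(j)=\alpha_l+\beta_l\cos(2\pi j/q)+\beta'_l\sin(2\pi j/q),\qquad\sum_l\alpha_l=1/q .
$$
Adding the values at $j=(q\pm1)/2$ gives $\beta_l\le\alpha_l\sec(\pi/q)$. Hence $\theta\le2(1+\sec(\pi/q))/q^2$. Equality holds for
$$
\sigma^j=q^{-1}\big(1+\sec(\pi/q)\cos(2\pi j/q)\big)|0\rangle\langle0|.
$$

Next, $\Pi_1\Pi_2\Pi_1=\frac2q\sum_j\Pi|jj\rangle\langle jj|\Pi\otimes|j\rangle\langle j|_{B_2}$ has norm $4/q^2$. With (6) and (1), this gives the bound on $\widehat E^u_{\min}$.

Finally, let $q=3$. A one-way LOCC protocol outputs a mixture of states, each obtained by sending part of a pure state through $\mathcal Z_3^{\otimes n}$ and applying a channel on Bob's side. If the mixture is a private state with $d\ge2$, then each term is supported on its privacy test and is itself private.

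Fix one term. Let $\varrho,\varrho'$ be the channel inputs conditioned on two different values of Alice's key, and let $N_a$ be the Kraus operators of $\mathcal Z_3^{\otimes n}$. Bob distinguishes the outputs perfectly, so $\varrho N_a^\dagger N_b\varrho'=0$. The environment learns nothing, so $\operatorname{Tr}[(\varrho-\varrho')N_a^\dagger N_b]=0$. The operators $N_a^\dagger N_b$ span all diagonal matrices. The diagonals of $\varrho$ and $\varrho'$ are therefore both disjointly supported and equal, which is impossible. ∎

For $q=5$ the capacity is $\frac34\log5-\frac12\approx1.241$, while the earlier bound is at least $\log\frac52\approx1.322$. The ordinary quantum capacity of $\mathcal Z_q$ is at least its coherent information $\log q-h_2(p)\ge\log(q/2)$ [17], where $h_2$ is the binary entropy. For these channels, (7) is thus also stronger than every bound that remains valid for vanishing error.

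**Remark 2.** The obstructed case of Theorem 2 cannot be omitted. Take $A=\mathbb C^3$ and $B=(\mathbb C^3\otimes\mathbb C^3)\oplus\operatorname{span}\{e_1,e_2\}$. Let the support of $\rho$ be spanned by
$$
v_0=|\Gamma\rangle|0\rangle+|0\rangle(|e_1\rangle+|e_2\rangle),\qquad v_j=|\Gamma\rangle|j\rangle+|j\rangle|e_j\rangle\quad(j=1,2).
$$
Then $\mathcal G_\rho$ consists of the matrices whose $(1,2)$ and $(2,1)$ entries vanish, and $|v_0\rangle\langle0,0,0|$ is an obstruction. The $(1,2)$ block of $\sum m_{ij}|v_i\rangle\langle v_j|$ contains every $m_{ij}$ as an entry. So no state in $\mathcal V_\rho$ is supported on $\Pi$, and $E^u_{\rm lin}(\rho)>0$. This state has rate zero, yet by Proposition 4 a single extra ebit gives it a positive rate.

## VI. Conclusion

### A. Summary

We determined the zero-error rates that were bounded in [1, 2] for point-to-point channels and for states. Key and entanglement are distilled at the same rate, and this rate is the same for every $k\ge2$. The formula is single-letter for states and irreducibly covariant channels, and regularized for general channels. For all channels, $\overline E^u$ is a computable single-letter bound at least as strong as $\widehat E^u_{\min}$.

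### B. Future directions

We do not know whether the regularization in Theorem 3 is necessary, or whether obstruction of a general channel can be decided from a bounded number of uses. Our independence of $k$ concerns the definition in [1, 3], which constrains the marginal of each single receiver. For $k\ge3$, imposing no-signalling conditions on all sets of receivers might give smaller rates. We have also not treated the probabilistic tasks or the bipartite semicausal channels of [1].

## References

1. V. Singh and M. M. Wilde, *Unextendible entanglement of quantum channels*, arXiv:2407.15944.
2. K. Wang, X. Wang, and M. M. Wilde, *Quantifying the unextendibility of entanglement*, New J. Phys. **26**, 033013 (2024).
3. E. Kaur, S. Das, M. M. Wilde, and A. Winter, Phys. Rev. Lett. **123**, 070502 (2019); Phys. Rev. A **104**, 022401 (2021).
4. V. Singh and M. M. Wilde, *No-go theorem for heralded exact one-way key distillation*, arXiv:2404.01392.
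5. V. Singh and M. M. Wilde, *Extendibility limits quantum-secured communication and key distillation*, arXiv:2410.21393.
6. V. Singh, K. Horodecki, A. Philip, and M. M. Wilde, *Limiting one-way distillable secret key via privacy testing of extendible states*, arXiv:2511.04438.
7. L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inf. Theory **25**, 1 (1979).
8. R. Duan, S. Severini, and A. Winter, *Zero-error communication via quantum channels, non-commutative graphs and a quantum Lovász theta function*, arXiv:1002.2514.
9. R. Duan and A. Winter, *No-signalling assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lovász number*, arXiv:1409.3426.
10. R. Duan and X. Wang, *Activated zero-error classical communication over quantum channels assisted with quantum no-signalling correlations*, arXiv:1510.05437.
11. X. Li and Y. Li, *Multiplicative semidefinite programming upper bounds on quantum no-signalling-assisted zero-error capacity*, arXiv:2610.21071.
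12. X. Wang and R. Duan, *A semidefinite programming upper bound of quantum capacity*, arXiv:1601.06888.
13. E. M. Rains, *A semidefinite program for distillable entanglement*, IEEE Trans. Inf. Theory **47**, 2921 (2001).
14. B. Regula, K. Bu, R. Takagi, and Z.-W. Liu, *Benchmarking one-shot distillation in general quantum resource theories*, Phys. Rev. A **101**, 062315 (2020).
15. K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, *General paradigm for distilling classical key from quantum states*, IEEE Trans. Inf. Theory **55**, 1898 (2009).
16. G. Chiribella, G. M. D'Ariano, and P. Perinotti, *Transforming quantum operations: quantum supermaps*, Europhys. Lett. **83**, 30004 (2008).
17. I. Devetak, *The private classical capacity and quantum capacity of a quantum channel*, IEEE Trans. Inf. Theory **51**, 44 (2005).

## Appendix A: Proof of Proposition 3

Let $\mathcal H=AB_{[k]}$ and $\mathcal O=A'B'_{[k]}$, where each primed system has dimension $d$. Let $P_i$ be the projection $\Phi^d$ on $A'B_i'$. We construct an isometry $V:\mathcal H\to\mathcal O\otimes G$ such that
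$$
V^\dagger P_lV=T_l\qquad\text{for all }l\in[k].\tag{A1}
$$
This suffices. Apply $V$, discard $G$, and twirl by $\overline U\otimes U^{\otimes k}$. The output on $A'B_l'$ is isotropic, with fidelity given by $T_l$, so every marginal of this channel is $\Lambda_T$.

Condition (a) implies $T\Pi=\Pi$. We first define the isometry on $\mathcal M=\sum_i\operatorname{ran}\Pi_i$, and then extend it.

**Step 1: Vectors in the output space.** For a string $x=(x_l)_{l\ne j}$, put
$$
|j,x\rangle=|\Phi^d\rangle_{A'B'_j}\bigotimes_{l\ne j}|x_l\rangle_{B'_l}.
$$
For $i\ne j$ we have $P_i|j,x\rangle=d^{-1}|i,x'\rangle$, where $x'$ is obtained by moving the symbol $x_i$ to position $j$. In particular, $P_jP_iP_j=d^{-2}P_j$.

Fix $i<j$. Let $\xi=|j,x\rangle$, where the symbols of $x$ are distinct. This is possible because $d\ge k$. Define
$$
\eta_0=dP_i\xi,\qquad\eta_l=d^2P_iP_l\xi\quad(l\in[k]\setminus\{i,j\}).
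$$
These are orthonormal vectors in $\operatorname{ran}P_i$, because position $j$ carries the symbol $x_i$ in $\eta_0$ and $x_l$ in $\eta_l$. Hence
$$
\langle\eta_r|\xi\rangle=d^{-1}\delta_{r0},\qquad\langle\eta_r|P_l|\xi\rangle=d^{-2}\delta_{rl}\quad(l\ne i,j).\tag{A2}
$$

**Step 2: The isometry on $\mathcal M$.** For the pair $e=\{i,j\}$ with $i<j$, define operators $\mathcal H\to\mathcal O\otimes\mathcal H$ by
$$
\begin{aligned}
a_j^e&=(k-1)^{-1/2}\,|\xi\rangle\otimes\Pi_j,\\
a_i^e&=(k-1)^{1/2}\Big(d\,|\eta_0\rangle\otimes\Pi_j\Pi_i+d^2\sum_{l\ne i,j}|\eta_l\rangle\otimes\Pi_jT_l\Pi_i\Big).
\end{aligned}
$$
By (A2),
$$
(a_i^e)^\dagger a_j^e=\Pi_i\Pi_j,\qquad(a_i^e)^\dagger P_la_j^e=\Pi_iT_l\Pi_j\quad(l\ne i,j).\tag{A3}
$$
By (c) and orthonormality, both operators have squared norm at most $1/(k-1)$. Each index belongs to $k-1$ pairs, so the sum $D_i=\sum_{e\ni i}(a_i^e)^\dagger a_i^e$ over these pairs satisfies $D_i\le\Pi_i$. For the singleton $\{i\}$, put
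$$
a_i^{\{i\}}=|i,0\cdots0\rangle\otimes(\Pi_i-D_i)^{1/2}.
$$

Let $G$ be $\mathcal H$ tensored with a register that has an orthonormal basis $|e\rangle$ indexed by pairs and singletons. Put $a_i=\sum_{e\ni i}a_i^e\otimes|e\rangle$, now including the singleton. Then $a_i=P_ia_i\Pi_i$, and
$$
a_i^\dagger a_j=\Pi_i\Pi_j,\qquad a_i^\dagger P_la_j=\Pi_iT_l\Pi_j\qquad\text{for all }i,j,l.\tag{A4}
$$
The first identity follows from (A3) and the choice of $a_i^{\{i\}}$. There are three cases for the second:

- If $i,j,l$ are distinct, it is (A3) or its adjoint.
- If $l\in\{i,j\}$, it reduces to the first identity, because $T\Pi=\Pi$.
- If $i=j\ne l$, both sides equal $d^{-2}\Pi_i$, by Step 1 and (b).

By (A4), the rule $V'(\sum_iv_i)=\sum_ia_iv_i$, for $v_i\in\operatorname{ran}\Pi_i$, is a well-defined isometry on $\mathcal M$. It satisfies $\|P_lV'v\|=\|\sqrt{T_l}\,v\|$ for all $v\in\mathcal M$.

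**Step 3: Extension to $\mathcal H$.** From now on we regard $P_l$ as acting on $\mathcal O\otimes G$. The map $\sqrt{T_l}\,v\mapsto P_lV'v$ is isometric on $\sqrt{T_l}\,\mathcal M$. Since $\operatorname{rank}P_l\ge\dim\mathcal H$, it extends to an isometry $U_l:\mathcal H\to\operatorname{ran}P_l$. Put $L_l=U_l\sqrt{T_l}$. Then $L_l^\dagger L_l=T_l$, and $L_l=P_lV'$ on $\mathcal M$.

Let $L:\mathcal H\to\bigoplus_l\operatorname{ran}P_l$ have components $L_l$. Let $\Sigma:\bigoplus_l\operatorname{ran}P_l\to\mathcal O\otimes G$ add the components. Since $\|P_iP_j\|=1/d$ for $i\ne j$,
$$
\Sigma^\dagger\Sigma\ge\big(1-(k-1)/d\big)I>0 .
$$
Define $V''=\Sigma(\Sigma^\dagger\Sigma)^{-1}L$ and $N=V''^\dagger V''$. Then $\Sigma^\dagger V''=L$, which says that $P_lV''=L_l$. On $\mathcal M$ we have $L=\Sigma^\dagger V'$ and $\operatorname{ran}V'\subseteq\operatorname{ran}\Sigma$, so $V''=V'$ there.

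We claim that $N\le I$. For $v\in\operatorname{ran}\Pi_i$ we have $V''v=a_iv=L_iv$, and so
$$
Nv=V''^\dagger P_iL_iv=L_i^\dagger L_iv=T_iv=v .
$$
Thus $N$ is the identity on $\mathcal M$ and preserves $\mathcal M^\perp$. For a unit vector $w\in\mathcal M^\perp$, condition (a) gives
$$
\langle w|N|w\rangle\le\frac{\sum_l\langle w|T_l|w\rangle}{1-(k-1)/d}\le\frac{k\delta}{1-(k-1)/d}\le1 .
$$
This proves the claim.

The vector $|f\rangle=|1\rangle_{A'}|0\cdots0\rangle$ is annihilated by every $P_l$. For any isometry $\iota:\mathcal H\to G$, the operator
$$
V=V''+|f\rangle\otimes\iota\sqrt{I-N}
$$
is therefore an isometry with $P_lV=L_l$. This is (A1). ∎

## Appendix B: Proof of Proposition 4

Write $\theta=\theta(\rho)$, $E=E^u_{\rm lin}(\rho)$, $\Pi=\Pi^\rho$, and $\Pi'=\Pi^{\rho'}$. We may assume $\theta<1$. Take $W$ from Proposition 1 and put $w=\|W\|/(1-\theta)$. On each tensor product, $\sim$ refers to the corresponding product state.

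**Step 1: A correction of bounded norm.** Let $F(s)=(1-s)\Pi+s\theta I$ for $s\in[0,1]$. Then $F(s)\ge0$, $\|F(s)\|=1-s(1-\theta)$, and $dF/ds=\theta I-\Pi\sim W$. For $\ell\ge1$, define
$$
W^{(\ell)}=\sum_{j=1}^\ell\int_0^1F(s)^{\otimes(j-1)}\otimes W\otimes F(s)^{\otimes(\ell-j)}\,ds\ \ge0 .
$$
By the product rule, $W^{(\ell)}\sim F(1)^{\otimes\ell}-F(0)^{\otimes\ell}$. Therefore
$$
\Pi^{\otimes\ell}+W^{(\ell)}\sim\theta^\ell I,\qquad\|W^{(\ell)}\|\le\|W\|\int_0^1\ell\,\big(1-s(1-\theta)\big)^{\ell-1}ds\le w.\tag{B1}
$$
The bound $w$ does not depend on $\ell$.

**Step 2: A test on a few copies.** There is a Hermitian $J\sim I$ with $J\Pi'=0$. For $\rho'=\Phi^2$, take $J=\frac43(I-\Phi^2)$. For two copies of an unobstructed state, take $J'$ from Proposition 1 and put
$$
J=\tfrac12\big(J'\otimes J'^\dagger+J'^\dagger\otimes J'\big).
$$
The Hermitian operator $J-\Pi'^\perp$ annihilates $\Pi'$, and $J-\Pi'^\perp\sim\Pi'$.

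For $s=1/(2+2\|W\|)$, the operator $H=F(s)-sW$ satisfies $H\sim\Pi$ and
$$
-\tfrac12I\le H\le\big(1-s(1-\theta)\big)I.
$$
So $\|H\|<1$. Set $\varepsilon=1/(4k(4+3w))$, and let $m\ge1$ be the least integer with $\|J-\Pi'^\perp\|\,\|H\|^m\le\varepsilon$. Then $m\le C'\log k$, with $C'$ depending only on $\rho$ and $\rho'$. Define
$$
\widetilde\Pi=\Pi'\otimes\Pi^{\otimes m},\quad\Delta=(J-\Pi'^\perp)\otimes H^{\otimes m},\quad\widetilde J=\widetilde\Pi^\perp+\Delta,\quad R=2\varepsilon\widetilde J-\Delta .
$$
We have $\Delta\sim\widetilde\Pi$ and $-\varepsilon\widetilde\Pi^\perp\le\Delta\le\varepsilon\widetilde\Pi^\perp$. Since $\varepsilon\le\frac12$, it follows that
$$
\widetilde J\sim I,\quad0\le\widetilde J\le\tfrac32\widetilde\Pi^\perp,\qquad\widetilde\Pi+R\sim2\varepsilon I,\quad0\le R\le4\varepsilon\widetilde\Pi^\perp.\tag{B2}
$$

**Step 3: A test on all copies.** Put $\ell=n-m$ and $d=\lfloor\theta^{-\ell/2}/(2k)\rfloor$. If $\ell\le0$ or $d<2k$, then $nE\le mE+2\log(2k)$, and the claim holds trivially for suitable $C$. So assume that $\ell\ge1$ and $d\ge2k$.

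The support projection of $\rho'\otimes\rho^{\otimes n}$ is $\widehat\Pi=\widetilde\Pi\otimes\Pi^{\otimes\ell}$. Define
$$
T'=(\widetilde\Pi+R)\otimes\Pi^{\otimes\ell}+2\varepsilon\widetilde J\otimes W^{(\ell)} .
$$
By (B1) and (B2), the operator $T'-\widehat\Pi$ is positive, annihilates $\widehat\Pi$, and has norm at most $\varepsilon(4+3w)=1/(4k)$. Moreover,
$$
T'\sim2\varepsilon I\otimes\big(\Pi^{\otimes\ell}+W^{(\ell)}\big)\sim tI,\qquad t=2\varepsilon\theta^\ell\le(2kd)^{-2}.
$$
Finally, put
$$
T=(1-\lambda)T'+\lambda I,\qquad\lambda=\frac{d^{-2}-t}{1-t}\in[0,d^{-2}].
$$

**Step 4: The conditions of Proposition 3.** Condition (a) holds for $\widehat\Pi$ and $T$ with $\delta=1/(2k)$, because $1/(4k)+d^{-2}\le1/(2k)$ and $1-(k-1)/d\ge\frac12$. Condition (b) follows from $T\sim d^{-2}I$ and (3).

By (3), $\widehat\Pi_iT_l'\widehat\Pi_i=t\widehat\Pi_i$ for $i\ne l$. Since $\widehat\Pi\le T'$, this gives $\|\widehat\Pi_1\widehat\Pi_2\|^2\le t$. It also gives
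$$
\|\widehat\Pi_1T_3'\widehat\Pi_2\|\le\big\|\sqrt{T_3'}\,\widehat\Pi_1\big\|\,\big\|\sqrt{T_3'}\,\widehat\Pi_2\big\|=t.
$$
Hence
$$
d^2\|\widehat\Pi_1\widehat\Pi_2\|^2\le\frac1{4k^2},\qquad d^2\|\widehat\Pi_1T_3\widehat\Pi_2\|\le d^2t+\sqrt t\le\frac1{2k^2}.
$$
The left side of (c) is then at most $\frac1{4k^2}+\frac{k-2}{4k^4}\le(k-1)^{-2}$.

Proposition 3 now gives a $k$-extendible channel that maps $\rho'\otimes\rho^{\otimes n}$ exactly to $\Phi^d$. Since $\log d\ge(n-m)E-\log(4k)$ and $m\le C'\log k$, the claim follows with $C=C'E+4$. ∎
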